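# Sharp Error Exponents for KL Divergence Estimation with Spectrally Normalized ReLU Discriminators of Any Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral normalization is used to make discriminator-based estimates of the Kullback–Leibler (KL) divergence reliable. We determine how much reliability it provides. We consider $m$ samples from bounded densities on $[0,1]^d$, with $d\ge4$ fixed. The discriminators are ReLU or leaky ReLU networks with $L\ge2$ hidden layers, unrestricted width and a bounded product of spectral norms. We 1) compute the exact factor by which the activation can increase a fractional Sobolev norm, 2) show that at fixed depth the deviation of the estimate from its mean, uniformly over all learned kernels, has order $m^{-3/(2d)}(\log m)^{L-2}$, and 3) show that this deviation is $m^{-s(\lambda)/d+o(1)}$ when $dL/\log m\to\lambda$. For ReLU,
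$$s(\lambda)=1+\frac1\pi\arctan\frac1{\pi\lambda}-\frac\lambda2\log\Big(1+\frac1{\pi^2\lambda^2}\Big).$$
Finally, 4) if the log density ratio belongs to the discriminator class, the minimax error of KL estimation is $m^{-\min\{1/2,\,2s(\lambda)/d\}+o(1)}$. An estimator that runs in nearly linear time and does not know the depth attains this exponent. Maximizing the logistic or the Donsker–Varadhan objective over the class does not.

## 1 Introduction

A common way to estimate KL divergence is to train a discriminator on two samples and average its output. Ghimire, Masoomi and Dy [1] attributed the instability of such estimates to uncontrolled discriminator complexity. They placed the discriminator in the Reproducing Kernel Hilbert Space (RKHS) of a learned neural kernel, normalized the spectral norm of each layer, and penalized the RKHS norm.

Their error bound leaves two questions open. First, it needs a kernel with many derivatives, whereas their networks use ReLU and leaky ReLU. They ask whether the Sobolev embedding behind the bound makes sense for these activations. Second, the kernel is chosen from the data, and a supremum of fixed-kernel error probabilities does not bound the error of such a kernel. Both lead to the same question: how accurately can KL divergence be estimated when only spectral norms are controlled?

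We answer it for bounded densities in fixed dimension $d\ge4$, with a bounded product of spectral norms. One ReLU layer can multiply the homogeneous Sobolev norm of order $1+t$, $0<t<1/2$, by at most $1/\cos\pi t$. This constant is optimal, and a wide network can come close to it in every layer at once. Its Legendre transform gives an effective smoothness $s(\lambda)$, which falls from $3/2$ to $1$ as the depth grows past $\log m$. This one function determines both the uniform deviation and the minimax exponent. At fixed depth we find the deviation up to constants: each additional layer costs exactly one factor of $\log m$.

## 2 Related Work

Variational KL estimators were studied by Nguyen et al. [2] and, with neural networks, in [3, 4]. Holzmann and Meister [5] obtain the parametric rate when the density ratio has Hölder smoothness above $d/2$. Our discriminators have Hölder smoothness only one. Bach [6] estimates KL divergence through an integral of weighted $\chi^2$ divergences (see also [7]), and we use the same identity. The exponent $2s/d$ is familiar from variance estimation with an $s$-Hölder mean [8]. Fixing the diagonal of a quadratic form to handle unequal variances is an idea from leave-out estimation [9]. Our minimax lower bound uses Poisson moment matching, as in [10].

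Spectral normalization is due to Miyato et al. [11]. The standard generalization bounds [12, 13] also involve other matrix norms, which can grow with the width. Vardi et al. [14] showed that spectral norms alone give no width-free bound in high dimension. Our random-weight readout is in the spirit of their construction. In fixed dimension the Lipschitz property gives the rate $m^{-1/d}$ [15]. Goujon [16] proved that at unrestricted depth these ReLU networks are dense in the 1-Lipschitz maps, so any improvement must depend on depth.

Bourdaud and Meyer [17] and Oswald [18] proved that $u\mapsto|u|$ is bounded on $H^s$ for $s<3/2$. Musina and Nazarov [19] showed that for $1<s<3/2$ it strictly increases the energy of a sign-changing function. We need the best constant, for which we know no published source. Our proof transfers Hardy's inequality to an interval by inversion, as Loss and Sloane [20] did for orders below one.

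## 3 Reproducing Kernel Hilbert Space of a Normalized Network

Fix $-1\le a<1$ and let $\varrho(u)=\max(u,au)$, so that $a=0$ is ReLU. A *normalized network* is
$$\phi_0(x)=x,\qquad \phi_l=\varrho(W_l\phi_{l-1}+b_l),\qquad \|W_l\|_{\rm op}\le1,$$
with arbitrary widths and biases. The kernel $K_\theta(x,y)=\phi_L(x)^T\phi_L(y)$ has RKHS unit ball $\{v^T\phi_L:\|v\|\le1\}$.

Let $\mathcal X=[0,1]^d$. Let $\mathcal F_L$ be the uniform closure on $\mathcal X$ of the functions $v^T\phi_L+b$, with $\|v\|\le1$, over all normalized networks. By homogeneity, other norm bounds with product $R$ give the class $R\mathcal F_L$. The discriminator of [1] has this form, with $v=\int g(w)w\,d\tau(w)$.

On the line we write $\hat u(\xi)=\int u(x)e^{-i\xi x}dx$ and
$$\mathcal E_s(u)=\frac1{2\pi}\int|\xi|^{2s}|\hat u(\xi)|^2d\xi .$$
For vector-valued $u$ we sum over the coordinates. Second differences are $\Delta_h^2u(x)=u(x+h)-2u(x)+u(x-h)$.

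## 4 Problem Formulation and Contribution

We observe $m$ independent samples from each of two densities $p,q$, with empirical measures $\hat p,\hat q$. As in [1], put $KL(f)=E_pf$ and $KL_m(f)=E_{\hat p}f$.

**Assumptions:**

- **A1.** The dimension $d\ge4$ is fixed, and $p,q$ are densities on $\mathcal X$ bounded by a fixed $B\ge3$.
- **A2.** The discriminator class is $R\mathcal F_L$, with $R>0$ fixed and $L\ge2$.
- **A3.** We have $p=e^{f^*}q$ for some $f^*\in R\mathcal F_L$.

A3 is used only in Corollary 1 and Theorem 4. It implies $|f^*|\le R\sqrt d$, because $f^*$ is $R$-Lipschitz and vanishes somewhere. Constants $c,C>0$ depend only on $d,a,B,R$ and their subscripts.

**Sources of Error:** The deviation-from-mean error over all learned kernels and the minimax error are
$$D_L(m)=E\sup_{f\in R\mathcal F_L}|KL_m(f)-KL(f)|,\qquad 
\mathcal R_L(m)=\inf_{\widehat{KL}}\ \sup_{p,q}E\big|\widehat{KL}-KL(p\|q)\big|.$$
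The last supremum runs over pairs satisfying A1 and A3. A sequence $L=L_m$ has *depth ratio* $\lambda\in[0,\infty]$ if $dL/\log m\to\lambda$. Define
$$N(t)=\tfrac12\Big[\sqrt{(1+a)^2+(1-a)^2\tan^2\pi t}+\frac{1-a}{\cos\pi t}\Big],\qquad s(\lambda)=\sup_{0<t<1/2}\{1+t-\lambda\log N(t)\},$$
and $s(\infty)=1$. The function $s$ is continuous and nonincreasing on $[0,\infty]$, with $s(0)=3/2$. For ReLU, $N(t)=1/\cos\pi t$, which gives the formula in the abstract.

**Summary of Technical Contributions:** Section 5 identifies $N(t)$ as the gain of one layer and constructs discriminators that realize it. Section 6 determines $D_L(m)$. Section 7 determines the exponent of $\mathcal R_L(m)$. The appendices contain the complete proofs.

## 5 Constructing $f$ in RKHS

**Theorem 1.** *Let $0<t<1/2$. Every real $u\in H^{1+t}(\mathbb R)$ satisfies*
$$\mathcal E_{1+t}(\varrho(u))\le N(t)^2\,\mathcal E_{1+t}(u).$$
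*The constant is optimal, even among $u\in C_c^\infty$.*

*Proof Sketch.* Hardy's inequality and a Schur test show that the cosine of the angle between $u_+$ and $u_-$ is at most $\sin\pi t$. Truncated power functions approach equality. See Appendix A.1.

Let $\mathcal S_n$ be the set of $F\in C^2(\mathbb R^d)$ with $|F|\le1$ and $\|\nabla^2F\|\le n^2$. These functions can take arbitrary sign patterns at scale about $1/n$.

**Theorem 2.** *For $L\ge2$ and $n\ge1$ there is $\alpha_L(n)\in(0,1]$ with $\alpha_L(n)\mathcal S_n\subset\mathcal F_L$ on $\mathcal X$, such that as $n\to\infty$:*

*(i) if $L$ is fixed, then $\alpha_L(n)\ge c_Ln^{-3/2}(\log n)^{L-2}$;*

*(ii) if $L/\log n\to\lambda\in[0,\infty]$, then $\alpha_L(n)\ge n^{-s(\lambda)-o(1)}$.*

*Proof Sketch.* Each layer splits a kernel into translates and dilates of a few profiles and applies $\varrho$ to them. With profiles that nearly attain Theorem 1, the spectrum of the kernel moves at constant speed in log-frequency. The last layer recovers $F$ as the envelope of modulated Gaussian noise. See Appendix A.2.

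## 6 Error Analysis and Control

### 6.1 Bounding the Deviation of KL Estimates

A Sobolev norm of order below $d/2$ does not control values at sample points. Convexity of the activation supplies this control. Let $\mathcal D_j$ be the partition of $\mathcal X$ into cubes of side $r=2^{-j}$. For a cube $Q$, put $e_Q(\phi)=\inf_{A\text{ affine}}\sup_Q\|\phi-A\|$.

**Proposition 1.** *Every normalized network with $L\ge1$ satisfies*
$$\Big(r^d\sum_{Q\in\mathcal D_j}e_Q(\phi_L)^2\Big)^{1/2}\le\omega_L(r),$$
*where $\omega_L(r)$ may be any one of*
$$\sqrt d\,r,\qquad C_t\,L\,N(t)^Lr^{1+t}\quad(0<t<\tfrac12),\qquad C_L\,r^{3/2}\log^{L-1}(e/r).$$
*The same bounds hold with any $f\in\mathcal F_L$ in place of $\phi_L$.*

**Remark 1.** Inequality (7) in the proof shows that, at fixed depth, the RKHS modulo constants embeds in $H^s(\mathcal X)$ with a width-free norm for every $s<3/2$. A single kink rules out $s\ge3/2$. This answers the question of [1] about ReLU kernels. The covering estimate used there needs $s>d/2$, so it does not extend to these kernels when $d\ge3$.

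**Theorem 3.** *Assume A1 and A2. The following hold uniformly in $p$.*

*(i) For fixed $L$ and all large $m$,*
$$c_L\,m^{-3/(2d)}(\log m)^{L-2}\le D_L(m)\le C_L\,m^{-3/(2d)}(\log m)^{L-2}.$$

*(ii) For depth ratio $\lambda\in[0,\infty]$, we have $D_L(m)=m^{-s(\lambda)/d+o(1)}$.*

*Proof Sketch.* The upper bound applies Proposition 1 to the first $L-1$ layers and the contraction inequality to the last. The lower bound uses Theorem 2 to place a bump on every small cube that contains no sample. See Appendix B.

Part (i) also gives a strict depth hierarchy: for $d\ge4$ and $L\ge2$, no multiple of $\mathcal F_L$ contains $\mathcal F_{L+1}$.

### 6.2 What Complexity Control Achieves

Let $\sigma$ be the sigmoid, and let $f^m$ maximize
$$\ell(f)=E_{\hat p}\log2\sigma(f)+E_{\hat q}\log2\sigma(-f)$$
over $R\mathcal F_L$. Then $KL_m(f^m)$ is the estimator of [1], in norm-constrained form and with a free output bias. The Donsker–Varadhan estimator [3] is $\sup_{f\in R\mathcal F_L}\{E_{\hat p}f-\log E_{\hat q}e^f\}$.

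**Corollary 1.** *Under A1–A3, the worst-case mean absolute error of the Donsker–Varadhan estimator has the rates of Theorem 3. When $p=q$, so that the true divergence is zero, $E\,KL_m(f^m)$ satisfies the lower bounds of Theorem 3.*

*Proof.* For the upper bound normalize $f(0)=0$, so that $|f|\le R\sqrt d$. The population supremum equals $KL(p\|q)$. Hence the error is at most
$$\sup_f|E_{\hat p}f-E_pf|+C\sup_f|E_{\hat q}e^f-E_qe^f|.$$
Symmetrization, contraction and desymmetrization [21] bound the mean of the second term by $C(D_L(m)+m^{-1/2})$, with $D_L$ computed under $q$.

Now let $p=q$. Appendix B.2 constructs from the $q$-sample a function $F\in\mathcal S_n$, with $n\asymp m^{1/d}$, such that $0\le F\le1$, $E_{\hat q}F=0$ and $E_pF\ge1/4$. At $f=R\alpha_L(n)F$ both objectives have mean at least $c\alpha_L(n)$.

It remains to show $KL_m(f^m)\ge\ell(f^m)$. Put $T=\tanh(f^m/2)$. Optimality of the bias gives $E_{\hat p}T+E_{\hat q}T=0$. Using $\log(1-T)\le-T$ twice,
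$$\ell(f^m)=E_{\hat p}\log(1+T)+E_{\hat q}\log(1-T)\le E_{\hat p}[\log(1+T)+T]\le E_{\hat p}\log\frac{1+T}{1-T}=KL_m(f^m).\qquad\square$$

## 7 Optimal Rate of the Estimate

Taylor's formula for $x\log x$ gives
$$KL(p\|q)=\int_0^1(1-\theta)I(\theta)\,d\theta,\qquad I(\theta)=\int\frac{(p-q)^2}{\theta p+(1-\theta)q}.\tag{1}$$
Fix $\theta\in(0,1)$ and toss $m$ coins $Y_i\sim{\rm Bernoulli}(\theta)$. Let $Z_i$ be the $i$-th sample from $p$ if $Y_i=1$, and from $q$ otherwise. With $\eta(z)=P(Y=1\mid Z=z)$,
$$V(\theta):=E[\eta(Z)(1-\eta(Z))]=\theta(1-\theta)-\theta^2(1-\theta)^2I(\theta).\tag{2}$$

We estimate $V$ by a sum of weighted residuals. Choose $J$ with $2^{Jd}\le m<2^{(J+1)d}$. Let $\mathcal V_j\subset\mathbb R^m$ consist of the values at $Z_1,\dots,Z_m$ of functions that are affine on each cube of $\mathcal D_j$. Start with $T_J={\rm Id}$. For $j=J,\dots,0$, let $\Pi_j$ be the orthogonal projection onto $T_j^{1/2}\mathcal V_j$, and set
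$$M_j=T_j^{1/2}({\rm Id}-\Pi_j)T_j^{1/2},\qquad T_{j-1}=T_j\,{\rm diag}(\Pi_j).$$
Thus the weight that a point loses through its leverage passes to the next coarser scale. Put
$$M=T_{-1}+\sum_{j=0}^JM_j,\qquad \hat V=Y^TMY/m.$$
Insert $\hat V$ in (2), and evaluate (1) by Gauss–Legendre quadrature with $\lceil C\log m\rceil$ nodes. Each level is a weighted least-squares fit with $d+1$ unknowns per cube. The estimator therefore takes $O(m\log^2m)$ arithmetic operations, and it does not depend on $L$.

**Theorem 4.** *Under A1–A3 and for depth ratio $\lambda\in[0,\infty]$,*
$$\mathcal R_L(m)=m^{-\min\{1/2,\ 2s(\lambda)/d\}+o(1)}.$$
*The estimator above attains this exponent.*

*Proof Sketch.* The matrix $M$ has unit diagonal, so the bias of $\hat V$ is a squared approximation error, which Proposition 1 controls. The lower bound combines Theorem 2 with two priors on $(p,q)$ whose low-order moments agree. See Appendix C.

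The parametric exponent $1/2$ is attainable exactly when $d\le4s(\lambda)$. At fixed depth this means $d\le6$. For $d\ge6$ and any depth, the optimal error is the square of the Donsker–Varadhan error, up to a factor $m^{o(1)}$.

## 8 Limitations, Discussion and Conclusion

**Limitations:** We assume bounded densities, fixed dimension and a fixed product of norms. The lower bounds use very wide networks. Theorems 3(ii) and 4 leave a factor $m^{o(1)}$. Corollary 1 concerns exact maximizers, and gives only a lower bound for the logistic estimator. We report no experiments.

**Discussion and Conclusion:** Spectral normalization controls complexity independently of width, as the approach of [1] requires. At bounded depth it gives half a derivative more than the Lipschitz property it was designed to enforce. Depth of order $\log m$ uses up this surplus at the rate described by $s(\lambda)$. Even with this control, fitting and evaluating a discriminator on the same sample is polynomially less accurate than the best estimator.

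## Appendix A. Constructing $f$ in RKHS

### A.1 Proof of Theorem 1

Put $s=1+t$, and let $\langle\cdot,\cdot\rangle_s$ be the bilinear form of $\mathcal E_s$.

**Step 1: Hardy's inequality.** For $f\in C_c^\infty(0,\infty)$ write $f(x)=x^{s-1/2}F(\log x)$. The Riemann–Liouville derivative $D^sf$ vanishes on $x<0$ and has squared $L^2$ norm $\mathcal E_s(f)$. Also $D^sx^z=\frac{\Gamma(z+1)}{\Gamma(z+1-s)}x^{z-s}$. Fourier inversion and Plancherel's theorem in the variable $\log x$ give
$$\mathcal E_s(f)=\frac1{2\pi}\int H(y)|\hat F(y)|^2dy,\qquad H(y)=\Big|\frac{\Gamma(s+\frac12+iy)}{\Gamma(\frac12+iy)}\Big|^2.\tag{3}$$
The Beta integral satisfies $|{\rm B}(\frac12+iy,s)|\le{\rm B}(\frac12,s)$. Hence $H(y)\ge H_0:=H(0)=\Gamma(s+\frac12)^2/\pi$, and $\mathcal E_s(f)\ge H_0\int f^2x^{-2s}dx$.

The inversion $f\mapsto x^{2s-1}f(1/x)$ reflects $F$, so it preserves (3). If $f$ is supported in $(0,1)$, its inversion is supported in $(1,\infty)$. Apply the half-line inequality at the endpoint $1$ and change variables back. After translation and scaling, for any interval $I=(x_0,x_1)$,
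$$\mathcal E_s(f)\ge H_0\int_If^2\delta_I^{-2s},\qquad \delta_I(x)=\frac{|x-x_0||x-x_1|}{x_1-x_0}.\tag{4}$$
Dilation, mollification and Fatou's lemma extend (4) to all $f\in H^s$ supported in $\bar I$.

**Step 2: the angle.** Let $f,g\in H^s$ be nonnegative and supported in compact intervals with disjoint interiors. Then
$$\langle f,g\rangle_s=k_s\iint\frac{f(x)g(y)}{|x-y|^{1+2s}}dx\,dy,\qquad k_s=\frac{\Gamma(2s+1)\sin\pi t}{\pi}.\tag{5}$$
For disjoint supports this is [19, Theorem 2]. For touching supports, translate them apart and use monotone convergence. Put
$$B_s=\int_0^\infty\frac{z^{s-1/2}}{(1+z)^{1+2s}}dz=\frac{\Gamma(s+\frac12)^2}{\Gamma(2s+1)},$$
so that $k_sB_s=H_0\sin\pi t$.

The Möbius map $T(y)=(y-x_0)/(x_1-y)$ satisfies $\delta_I=|T|/T'$ and $|Tx-Ty|^2=|x-y|^2T'(x)T'(y)$. Substituting $z=-Ty/Tx$ gives, for $x\in I$,
$$\int_{\mathbb R\setminus I}\frac{\delta_I(y)^{s-1/2}}{|x-y|^{1+2s}}dy=B_s\,\delta_I(x)^{-s-1/2}.\tag{6}$$

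Let $u$ be continuous, compactly supported and piecewise linear with finitely many pieces. On each component $I$ of $\{u\ne0\}$ set $\delta=\delta_I$. If $y$ lies in another component, then $\delta(y)\le{\rm dist}(y,I)\le\delta_I(y)$. The Cauchy–Schwarz inequality with weights $(\delta(y)/\delta(x))^{\pm(s-1/2)}$, followed by (6), gives
$$\langle u_+,u_-\rangle_s\le k_sB_s\Big(\int u_+^2\delta^{-2s}\Big)^{1/2}\Big(\int u_-^2\delta^{-2s}\Big)^{1/2}.$$
By (5), distinct components of $u_+$ have nonnegative inner products, and likewise for $u_-$. So (4) gives $\mathcal E_s(u_\pm)\ge H_0\int u_\pm^2\delta^{-2s}$. If $u$ changes sign, the cosine $\kappa$ of the angle between $u_+$ and $u_-$ therefore lies in $[0,\sin\pi t]$. If it does not, the inequality of the theorem is immediate.

**Step 3: the inequality.** The linear map $u_+\mapsto u_+$, $u_-\mapsto au_-$ sends $u$ to $\varrho(u)$. In an orthonormal basis of the span of $u_\pm$ its matrix is
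$$\begin{pmatrix}1&-b\\0&a\end{pmatrix},\qquad b=\frac{(1-a)\kappa}{\sqrt{1-\kappa^2}}.$$
Its norm is $\frac12\big[\sqrt{(1+a)^2+b^2}+\sqrt{(1-a)^2+b^2}\big]\le N(t)$.

The functions $u$ used above are dense in $H^s$. Indeed, the piecewise linear interpolants of a $C_c^\infty$ function converge in $L^1$, and their Fourier transforms are uniformly $O((1+\xi^2)^{-1})$. Since $\varrho$ is continuous on $L^2$, Fatou's lemma gives the inequality on all of $H^s$.

**Step 4: optimality.** In (3) take $F(y)=\chi(\epsilon y)$, where $0\le\chi\in C_c^\infty$ is nonzero, and let $g(x)=f(-x)$. As $\epsilon\to0$, we have $\mathcal E_s(f)=\mathcal E_s(g)\sim H_0\|F\|_2^2$ and
$$\langle f,g\rangle_s=k_s\iint\frac{F(y)F(y')}{(2\cosh\frac{y-y'}2)^{1+2s}}dy\,dy'\sim k_sB_s\|F\|_2^2.$$
So $\kappa\to\sin\pi t$, and the norm in Step 3 tends to $N(t)>1$.

For real $x,y$, the difference $\mathcal E_s(xf-ayg)-\mathcal E_s(xf-yg)$ has the sign of $2(1-a)\kappa xy-(1-a^2)y^2$. A maximizing vector therefore has $xy>0$, and we may take $x,y>0$. Then $\varrho(xf-yg)=xf-ayg$, which proves optimality. $\square$

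### A.2 Proof of Theorem 2

On a compact domain, let $\mathcal N_L$ consist of the uniform limits of maps $A\phi_L+b$, where $A$ is a linear contraction into a real Hilbert space. The real-valued members on $\mathcal X$ form $\mathcal F_L$. Below, $\mu$ is any finitely supported real measure of total mass zero, and $\Phi(\mu)=\int\Phi\,d\mu$.

**Lemma 1.**

*(a) If $\Phi\in\mathcal N_L$ and $\|\Psi(\mu)\|\le\|\Phi(\mu)\|$ for all $\mu$, then $\Psi\in\mathcal N_L$.*

*(b) If $\Phi\in\mathcal N_L$ takes values in an $L^2$ space, then $\varrho(\Phi)\in\mathcal N_{L+1}$.*

*(c) We have $\mathcal N_L\subset\mathcal N_{L+1}$. Also $\mathcal N_L$ is closed under finite direct sums $(\sqrt{w_i}\Phi_i)_i$ with $\sum w_i\le1$. In particular $\mathcal F_L$ is convex.*

*Proof.* (a) The map $\Phi(\mu)\mapsto\Psi(\mu)$ extends to a contraction $A$, and $\Psi-A\Phi$ is constant.

(b) The range of $\Phi$ is compact. So it is uniformly close to its projection onto the span of finitely many disjoint indicator functions. By homogeneity, $\varrho$ acts coordinatewise in the orthonormal basis formed from these indicators.

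(c) A large bias makes a layer affine. For direct sums, stack the first-layer matrices with weights $\sqrt{w_i}$, use block-diagonal matrices afterwards, and rescale the biases. $\square$

Let $I=[-\sqrt d,\sqrt d]$. Say that a function $S\ge0$ is *reached at depth $L$* if some $\Phi\in\mathcal N_L$ on $I$ satisfies
$$\|\Phi(\mu)\|^2\ge\int_{\mathbb R}|\hat\mu(e^\tau)|^2e^{-2\tau}S(\tau)\,d\tau\quad\text{for all }\mu.$$
By Lemma 1(c), the reached functions form a convex set that grows with $L$. For real $\psi\in H^1(\mathbb R)$ put $S_\psi(\tau)=\pi^{-1}e^{3\tau}|\hat\psi(e^\tau)|^2$.

**Lemma 2.**

*(a) The function $ce^{-|\tau|}$ is reached at depth $1$.*

*(b) Take finitely many $\psi_i\in H^1$ and finite measures $w_i\ge0$. If $\sum_iw_i*S_{\psi_i}$ is reached at depth $L$, then $\sum_iw_i*S_{\varrho(\psi_i)}$ is reached at depth $L+1$.*

*Proof.* (a) Take $\Phi(x)(b)=\varrho(x-b)$, with $b$ uniform on $2I$. Put $\mu_1=\int x\,d\mu$ and $G(b)=\int(x-b)_+d\mu(x)$. Then $\Phi(\mu)=a\mu_1+(1-a)G$. The function $G$ equals $\mu_1$ to the left of $I$ and $0$ to the right. Hence $\|\Phi(\mu)\|^2\ge c(\mu_1^2+\int_IG^2)$.

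Write $G=\mu_1\chi+G_0$, with $\chi$ a fixed smooth step and $G_0$ supported in $I$. Since $G''=\mu$, we have $\hat\mu=i\xi\mu_1\widehat{\chi'}-\xi^2\hat G_0$. Therefore
$$\int_0^\infty|\hat\mu|^2\min(\xi^{-2},\xi^{-4})\,d\xi\le C\Big(\mu_1^2+\int_IG^2\Big),$$
which is the claim.

(b) Define $\Psi(x)(i,y,b)=e^{-y}\psi_i(e^yx-b)$, with measure $w_i(dy)\,db$. Plancherel's theorem gives
$$\|\Psi(\mu)\|^2=\int|\hat\mu(e^\tau)|^2e^{-2\tau}\sum_i(w_i*S_{\psi_i})(\tau)\,d\tau.$$
The same identity holds for $\varrho(\Psi)$, with $\varrho(\psi_i)$ in place of $\psi_i$.

The restriction of $\Psi$ to $y\ge-k$ is $L^2$-valued, so Lemma 1(a) and (b) apply to it. For each $(i,y)$, the $L^2(db)$ norm of $\varrho(\Psi(x))-\varrho(\Psi(0))$ is at most $|x|\|\psi_i'\|_2$. These centered maps therefore converge uniformly as $k\to\infty$. $\square$

Let $\gamma_L(n)$ be the supremum of those $\gamma$ for which $\gamma^2e^{-|\tau-\log n|}$ is reached at depth $L$. Then $\gamma_1(1)\ge c$, and $\gamma_L(kn)\ge k^{-1/2}\gamma_L(n)$ for $k\ge1$.

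**Lemma 3.** *Let $L\ge1$ and $n\to\infty$.*

*(i) If $L$ is fixed, then $\gamma_L(n)\ge c_Ln^{-1/2}(\log n)^{L-1}$.*

*(ii) If $L/\log n\to\lambda$, then $\gamma_L(n)\ge n^{1-s(\lambda)-o(1)}$.*

*Proof of (i).* The case $L=1$ was just noted. For large $T$ let
$$\psi(x)=\int_1^{e^T}xe^{-y|x|}\,\frac{dy}y.$$
For $\xi>0$,
$$\hat\psi(\xi)=\int_1^{e^T}\frac{-4i\xi\,dy}{(y^2+\xi^2)^2},\qquad \widehat{|\psi|}(\xi)=\frac2{\xi^2}\int_{1/\xi}^{e^T/\xi}\frac{z^2-1}{(z^2+1)^2}\frac{dz}z .$$
The first is imaginary, with modulus at most $\min(4\xi/3,\pi/\xi^2)$. Thus $S_\psi\le Ce^{-|\tau|}$, uniformly in $T$. The second is real, and for $\xi\ge1$ it equals $-2\xi^{-2}(\min(\log\xi,T)+O(1))$.

Since $\varrho(\psi)=\frac{1+a}2\psi+\frac{1-a}2|\psi|$, we get $S_{\varrho(\psi)}(\tau)\ge cT^2e^{-\tau}$ for $\tau\ge T/2$. Consequently
$$S_{\varrho(\psi)}(\tau)+e^{-|\tau|}\ge cT^2e^{-T}e^{-|\tau-T|}\quad\text{for all }\tau.$$
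Lemma 2(b) with a point mass, together with convexity, gives $\gamma_{l+1}(ke^T)\ge cTe^{-T/2}\gamma_l(k)$. Apply this $L-1$ times, starting from $k=1$, with $T=\log n/(L-1)$.

*Proof of (ii).* Depth one handles $\lambda=0$. Otherwise fix $0<\lambda'<\lambda$ and put $v=1/\lambda'$. Choose
$$0<\beta<\beta'<\beta_v:=\inf_{0<t<1/2}e^{-2tv}N(t)^2\le1.$$
Write $\tilde U(t)=\int U(y)e^{2ty}dy$, so that $\tilde S_\psi(t)=\mathcal E_{1+t}(\psi)$.

For each $t\in[-\frac12,\frac12]$ there is $\psi\in C_c^\infty$ with $\tilde S_{\varrho(\psi)}(t)>\beta'e^{2tv}\tilde S_\psi(t)$:

- For $t\le0$, take any nonzero $\psi\ge0$.
- For $0<t<\frac12$, use the optimality in Theorem 1.
- For $t=\frac12$, take $\psi$ with a single sign change, at a simple zero. The left side is then infinite.

The strict inequality survives restricting $S_{\varrho(\psi)}$ to a large compact interval. It then holds near $t$, by continuity. Compactness gives finitely many profiles $\psi_i$, functions $U_i=S_{\psi_i}$, compactly supported functions $0\le V_i\le S_{\varrho(\psi_i)}$, and a continuous partition of unity $\chi_i$ on $[-\frac12,\frac12]$, such that
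$$\sum_i\chi_i(t)\frac{\tilde V_i(t)}{\tilde U_i(t)}\ge\beta'e^{2tv}.$$
All $U_i$ and $V_i$ are integrable against $e^{|y|}$.

For $\epsilon>0$ define
$$S(\tau)=e^{-\sqrt{\tau^2+\epsilon^{-2}}},\qquad t(\tau)=-\tfrac12(\log S)'(\tau),\qquad w_i(\tau)=S(\tau)\frac{\chi_i(t(\tau))}{\tilde U_i(t(\tau))}.$$
Then $|t|<\frac12$ and $|t'|\le\epsilon/2$. So $S(\tau-y)/S(\tau)=e^{2t(\tau)y+O(\epsilon y^2)}$, and this ratio is at most $e^{|y|}$. Dominated convergence gives, uniformly in $\tau$ as $\epsilon\to0$,
$$\sum_iw_i*U_i=(1+o(1))S,\qquad \sum_iw_i*V_i\ge(\beta'-o(1))\,S(\cdot-v).$$
Multiply the $w_i$ by $\sqrt{\beta/\beta'}$ and fix a small $\epsilon$. The first sum is now at most $S$, and the second is at least $\beta S(\cdot-v)$.

We have $e^{-1/\epsilon}e^{-|\tau|}\le S\le e^{-|\tau|}$. By Lemma 2 and induction, $c\beta^lS(\cdot-lv)$ is reached at depth $l+1$. Take $l=\lfloor\lambda'\log n\rfloor$, which is at most $L-1$ for large $n$. This gives $\gamma_L(n)^2\ge c_{v,\beta}\,\beta^{\lambda'\log n}$. Finally $\beta_v^{\lambda'\log n}=n^{2-2s(\lambda')}$. Let $\beta\uparrow\beta_v$ and then $\lambda'\uparrow\lambda$. $\square$

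*Proof of Theorem 2.* Suppose that $\Phi_1$ reaches $\gamma^2e^{-|\tau-\log n|}$ at depth $L-1$. Let $\Phi(x)=(\Phi_1(e\cdot x))_e$, with $e$ uniform on the unit sphere. This is a uniform limit of finite direct sums, so $\Phi\in\mathcal N_{L-1}$ on $\mathcal X$. In polar coordinates,
$$\|\Phi(\mu)\|^2\ge c\gamma^2n^{-2-d}\int_{n\le|\xi|\le5n}|\hat\mu|^2.$$

Let $G$ be real, with $|G|\le1$ and spectrum in $\{|\xi|\le n\}$. Fix a real Schwartz function $\vartheta$ with $\|\vartheta\|_2=1$ and spectrum in $\{2\le|\xi|\le4\}$. Define
$$\Psi(x)=(1+G(x))\,\vartheta(nx-\cdot)\in L^2(\mathbb R^d).$$
For a unit vector $g$, the function $x\mapsto\langle\Psi(x),g\rangle=(1+G(x))(\vartheta*g)(nx)$ has spectrum in $\{n\le|\xi|\le5n\}$ and $L^2$ norm at most $Cn^{-d/2}$. By duality,
$$\|\Psi(\mu)\|^2\le Cn^{-d}\int_{n\le|\xi|\le5n}|\hat\mu|^2.$$
So $c\gamma n^{-1}\Psi\in\mathcal N_{L-1}$ by Lemma 1(a).

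Embed $L^2(\mathbb R^d)$ isometrically as a space of centered Gaussian variables. Apply $\varrho$ and take the expectation, which is a contraction. The result is $\frac{1-a}{\sqrt{2\pi}}c\gamma n^{-1}(1+G)$. Hence $c\gamma_{L-1}(n)n^{-1}G\in\mathcal F_L$.

Now let $F\in\mathcal S_n$. A Littlewood–Paley decomposition with an even kernel gives $F=\sum_{j\ge0}F_j$, where $F_j$ has spectrum in $\{|\xi|\le2^jn\}$ and $|F_j|\le C4^{-j}$. Since $\gamma_{L-1}(2^jn)\ge2^{-j/2}\gamma_{L-1}(n)$, we get
$$c\gamma_{L-1}(n)n^{-1}2^{j/2}F_j\in\mathcal F_L.$$
The convex combination with weights proportional to $2^{-j/2}$ shows that $c\gamma_{L-1}(n)n^{-1}F\in\mathcal F_L$. Take $\alpha_L(n)=\min\{1,c\gamma_{L-1}(n)/n\}$ and apply Lemma 3. $\square$

## Appendix B. Error Analysis and Control

### B.1 Proof of Proposition 1

The exact power of the logarithm requires a single-scale form of Theorem 1.

**Lemma 4.** *Let $s=\frac32-\epsilon$ with $0<\epsilon\le\frac14$. For real $u\in H^s(\mathbb R)$ and $h>0$,*
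$$\|\Delta_h^2\varrho(u)\|_2^2\le C\epsilon^{-1}h^{2s}\mathcal E_s(u).$$

*Proof.* Normalize $\mathcal E_s(u)=1$. Let $w$ be the part of $u$ with frequencies $|\xi|\le1/h$. Then $\|u-w\|_2\le h^s$ and $\|w''\|_2\le h^{s-2}$. It suffices to treat $w$, which is analytic and may be assumed nonzero. We have $\varrho(w)''=g+\nu$, where $|g|\le|w''|$ and
$$\nu=(1-a)\sum_{w(z)=0}|w'(z)|\,\delta_z .$$
Put $Z=\sum_z\nu(\{z\})^2$ and $\Lambda_y(x)=(y-|x|)_+$. Then $\Delta_y^2\varrho(w)=\Lambda_y*(g+\nu)$. Moreover $\|\Lambda_y*g\|_2\le y^2h^{s-2}$, and positivity of $\nu$ gives $\|\Lambda_y*\nu\|_2^2\ge\frac23y^3Z$.

By Plancherel's theorem and Theorem 1,
$$\int_0^h\|\Delta_y^2\varrho(w)\|_2^2\,y^{-1-2s}dy\le C\mathcal E_s(\varrho(w))\le C\epsilon^{-2}.$$
Hence $Zh^{2\epsilon}/\epsilon\le C\epsilon^{-2}$, that is, $h^3Z\le C\epsilon^{-1}h^{2s}$.

Partition the line into intervals $I$ of length $h$. For consecutive zeros $z'<z$, Rolle's theorem gives $|w'(z)|\le\int_{z'}^z|w''|$. Apply this to all zeros in $I$ except the first. It follows that
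$$\|\Lambda_h*\nu\|_2^2\le Ch^3\sum_I\nu(I)^2\le Ch^3(Z+h\|w''\|_2^2)\le C\epsilon^{-1}h^{2s}.\qquad\square$$

Theorem 1 and Lemma 4 also hold for a constant plus a compactly supported $H^s$ function, with $\mathcal E_s$ ignoring the constant. To see this, multiply by $\chi(\cdot/T)$, where $0\le\chi\in C_c^\infty$ equals one near zero. This multiplication commutes with $\varrho$, and $\mathcal E_s(\chi(\cdot/T))\to0$ as $T\to\infty$.

**Step 1: second differences.** Let $\Omega=[-1,2]^d$ and $0<|h|\le r\le1$. We claim that for $l\ge1$,
$$\|\Delta_h^2\phi_l\|_{L^2(\Omega)}\le\min\big\{C_tN(t)^{l-1}r^{1+t},\ C_l\,r^{3/2}\log^{l-1}(e/r)\big\}.\tag{7}$$
Fix a compactly supported piecewise linear $\zeta$ with $\zeta(y)=y$ for $|y|\le2\sqrt d+1$. For $x_0\perp h$ put $U_l(y)=\phi_l(x_0+\zeta(y)h/|h|)$.

Up to a constant, the $i$-th coordinate of $U_1$ has bounded support, a bounded number of kinks, and slopes at most $C|w_i|$, where $w=W_1h/|h|$. Its Fourier transform is therefore at most $C|w_i|/(1+\xi^2)$. Since $\|w\|\le1$,
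$$\|\Delta_{|h|}^2U_1\|_2^2\le Cr^3,\qquad \mathcal E_{1+t}(U_1)\le C/(1-2t).$$
Contractions and biases do not increase $\mathcal E_{1+t}$. Theorem 1, applied to each coordinate, gives
$$\mathcal E_{1+t}(U_l)\le C(1-2t)^{-1}N(t)^{2(l-1)}.$$

On each line, the first bound now follows from $\|\Delta_{|h|}^2U\|_2^2\le Cr^{2+2t}\mathcal E_{1+t}(U)$. For the second, with $l\ge2$, apply Lemma 4 to layer $l$ with $\epsilon=1/(4\log(e/r))$. As $N(\frac12-\epsilon)\le C/\epsilon$,
$$\|\Delta_{|h|}^2U_l\|_2^2\le C_l\,r^3\epsilon^{-1}\cdot\epsilon^{-1}\epsilon^{-2(l-2)}=C_l\,r^3\epsilon^{-2(l-1)}.$$
Integrating over $x_0$ proves (7).

**Step 2: local $L^2$ error.** For $Q\in\mathcal D_j$, let $A_l$ be the best affine approximation to $\phi_l$ in $L^2(3Q)$. Let $\varepsilon_l(Q)$ be its root-mean-square error there, so $\varepsilon_0(Q)=0$.

Take an even mollifier $\vartheta_r$ supported in the ball of radius $r$. Both $\phi_l-\phi_l*\vartheta_r$ and $r^2\nabla^2(\phi_l*\vartheta_r)$ are integrals of $\Delta_h^2\phi_l$, over $|h|\le r$, against measures of bounded mass. Apply Poincaré's inequality twice on each $3Q$ and sum. This bounds $(r^d\sum_Q\varepsilon_l(Q)^2)^{1/2}$ by $C$ times the right side of (7).

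**Step 3: local supremum error.** A convex function $H$ satisfies
$$2H(x+h)-H(x+2h)\le H(x)\le\tfrac12\big(H(x+h)+H(x-h)\big).$$
Averaging over $h\in[-r/2,r/2]^d$ bounds $\sup_Q|H|$ by $C$ times the root mean square of $H$ on $3Q$.

Every coordinate of $\varrho(W_lA_{l-1}+b_l)-A_l$ is convex. The root mean square of this vector on $3Q$ is at most $\varepsilon_{l-1}(Q)+\varepsilon_l(Q)$. Summing squares over the coordinates, and using that a layer is 1-Lipschitz,
$$\sup_Q\|\phi_l-A_l\|\le\sup_Q\|\phi_{l-1}-A_{l-1}\|+C\big(\varepsilon_{l-1}(Q)+\varepsilon_l(Q)\big).$$
Thus $e_Q(\phi_L)\le C\sum_{l\le L}\varepsilon_l(Q)$. With Step 2 this proves the second and third bounds. The first is the Lipschitz property. All three pass to linear readouts and to uniform limits. $\square$

### B.2 Proof of Theorem 3

By scaling take $R=1$.

**Lower bounds.** Divide $\mathcal X$ into $k^d$ equal cubes, with $k=\lceil(2Bm)^{1/d}\rceil$. Fix a smooth bump $0\le\chi\le1$, supported inside the unit cube and equal to one on a set of volume at least $1-1/(4B)$. Let $\chi_Q$ be its rescaled copy on $Q$.

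Let $F$ be the sum of $\chi_Q$ over the cubes containing no sample. The occupied cubes have $p$-mass at most $1/2$. Hence $KL_m(F)=0$ and $KL(F)\ge1/4$. Since $F\in\mathcal S_{Ck}$, we get $D_L(m)\ge\alpha_L(Ck)/4$. Theorem 2 gives both lower bounds.

**Upper bounds.** Take $J$ as in Section 7. Let $\omega$ be any of the three choices of $\omega_{L-1}$. We show that $D_L(m)\le C\omega(2^{-J})$. The third choice then gives (i). The second gives (ii) after optimizing over $t$, and the first covers $\lambda=\infty$.

It suffices to consider $f=v^T\varrho(u)$, where $u=W_L\phi_{L-1}+b_L$. Let $A_j$ be a best uniform affine approximation to $u$ on each cube of $\mathcal D_j$. Replacing $u$ by $A_J$ changes $KL_m(f)-KL(f)$ by at most
$$\sum_{Q\in\mathcal D_J}(\hat p(Q)+p(Q))\,e_Q(u)\le\Big(\sum_Q(\hat p(Q)+p(Q))^2\Big)^{1/2}2^{Jd/2}\omega(2^{-J}).$$
The right side does not depend on the network. Its mean is at most $C\omega(2^{-J})$, because $E\sum_Q\hat p(Q)^2\le1/m+B2^{-Jd}$.

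Let $\mathcal G$ consist of the sums $g=\sum_{j=0}^Jg_j$, with $g_j$ affine on each cube of $\mathcal D_j$ and
$$\sum_j2^{(J-j)/2}\sum_{Q\in\mathcal D_j}\sup_Q|g_j|^2\le1.$$
These functions satisfy $|g|\le C$. Expanding in a rescaled affine basis bounds the Rademacher average of $g_j1_Q$ by $Z_Q\sup_Q|g_j|$, where $Z_Q$ does not depend on $g$ and $EZ_Q^2\le Cp(Q)/m$. By Cauchy–Schwarz, $\mathcal G$ has Rademacher complexity at most $Cm^{-1/2}$.

Moving a bias $b$ beyond $[-C,C]$ changes $\varrho(g+b)$ only by a constant. Symmetrization and contraction [21] therefore give
$$E\sup_{g\in\mathcal G,\ b\in\mathbb R}\big|E_{\hat p}\varrho(g+b)-E_p\varrho(g+b)\big|\le Cm^{-1/2}.\tag{8}$$

Write $A_J-u(0)=(A_0-u(0))+\sum_{j\ge1}(A_j-A_{j-1})$. An affine map $H$ satisfies $\sum_i\sup_Q|H_i|^2\le2^d\sup_Q\|H\|^2$, as one sees at the vertices. So the $i$-th coordinate of $A_J$ lies in $u_i(0)+z_i\mathcal G$, for numbers $z_i\ge0$ with
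$$\sum_iz_i^2\le C\sum_{j=0}^J2^{(J-j)/2}2^{jd}\omega(2^{-j})^2\le Cm\,\omega(2^{-J})^2.$$
The last step uses $\omega(2^{-j})\le2^{3(J-j)/2}\omega(2^{-J})$ and $d\ge4$. Homogeneity of $\varrho$, the bound $\sum_i|v_i|z_i\le\|z\|$, and (8) finish the proof. $\square$

## Appendix C. Optimal Rate of the Estimate

### C.1 Upper bound in Theorem 4

We have $\eta=\sigma(f^*+\log\frac\theta{1-\theta})$. Taylor's formula gives $e_Q(\eta)\le e_Q(f^*)+Cr^2$. So $\eta$ satisfies the bounds of Proposition 1 up to a constant, uniformly in $\theta$. We also write $\eta$ for the vector $(\eta(Z_i))_i$.

Since ${\rm diag}(M_j)=T_j-T_{j-1}$, the matrix $M$ has unit diagonal. Also $0\preceq M\preceq(J+2){\rm Id}$. By the least-squares property,
$$\eta^TM_j\eta\le\sum_{Q\in\mathcal D_j}e_Q(\eta)^2\sum_{i:Z_i\in Q}(T_j)_{ii}.$$
Each $\Pi_j$ is block diagonal over $\mathcal D_j$, with blocks of rank at most $d+1$. Hence the inner sum is at most $2^d(d+1)$ for $j<J$, and ${\rm tr}\,T_{-1}\le d+1$. For $j=J$ the inner sum has mean at most $Bm2^{-Jd}\le C$. Therefore
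$$E\,\eta^TM\eta\le C+C\sum_{j=0}^J2^{jd}\omega_L(2^{-j})^2\le Cm\,\omega_L(2^{-J})^2.$$

With $\xi=Y-\eta$,
$$Y^TMY=\|\xi\|^2+\eta^TM\eta+2\xi^TM\eta+\xi^T(M-{\rm Id})\xi.$$
The first term is a sum of bounded i.i.d. variables with mean $V$. Given the $Z_i$, the $\xi_i$ are independent, centered and bounded, and $M-{\rm Id}$ has zero diagonal. So the last two terms have second moments at most $C(J+2)^2m$. Thus
$$E|\hat V-V|\le C\big(\omega_L(2^{-J})^2+m^{-1/2}\log m\big).$$

Because $|f^*|\le R\sqrt d$, the function $I(\theta)$ is analytic and bounded on a fixed complex neighborhood of $[0,1]$. Gauss–Legendre quadrature with $k$ nodes then has error at most $Ce^{-ck}$ [22, Chapter 19]. Its weights are positive and sum to one, and its nodes are at least $c/k^2$ from the endpoints [23, Section 6.21]. With $k=\lceil C\log m\rceil$, solving (2) for $I$ costs a factor of at most $C\log^4m$. Hence
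$$E\big|\widehat{KL}-KL(p\|q)\big|\le C(\log m)^5\big(m^{-1/2}+\omega_L(2^{-J})^2\big).$$
Use the second choice of $\omega_L$ and optimize over $t$, or use the first choice if $\lambda=\infty$. $\square$

### C.2 Lower bound in Theorem 4

Take $q$ uniform and $p\propto e^{\beta x_1}$, with $\beta$ near $\frac12\min(R,1)$. The divergence has positive derivative in $\beta$. Le Cam's two-point method gives $\mathcal R_L(m)\ge cm^{-1/2}$.

For the other term, fix $\epsilon>0$ and an integer $k_0>1+1/\epsilon$. Monomials are linearly independent, so there is a finitely supported signed measure $\nu=\nu_+-\nu_-$ on $[1,2]$, of total variation one, with
$$\int u\,d\nu>0,\qquad\int u^l\,d\nu=0\quad(2\le l\le k_0).$$

**Two priors.** Divide $\mathcal X$ into $k^d$ equal cubes, with $k=\lceil m^{(1+\epsilon)/d}\rceil$. Under either prior draw $u_Q\sim|\nu|$ independently. Under prior $+$, let $z_Q$ be an independent fair sign if $\nu(\{u_Q\})>0$, and let $z_Q=0$ otherwise. Under prior $-$, exchange the two cases.

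Give $Q$ the unnormalized masses
$$\tilde q_Q=u_Qk^{-d},\qquad\tilde p_Q=u_Q(1+\alpha z_Q)k^{-d},\qquad \alpha=\min\{R\alpha_L(Ck)/2,\ 1/k\}.$$
Spread these masses uniformly over $\{\chi_Q=1\}$, with $\chi_Q$ as in Appendix B.2, and normalize to obtain $q$ and $p$. Both densities are at most $3$ for large $m$. On their support, the log ratio equals a constant plus
$$\sum_Q\log(1+\alpha z_Q)\chi_Q\in2\alpha\mathcal S_{Ck}.$$
So A1 and A3 hold, by Theorem 2.

**Separation.** Let ${\rm Var}_u(z)$ be the variance of the $z_Q$ under weights proportional to $u_Q$. Then $KL(p\|q)=\frac12\alpha^2{\rm Var}_u(z)+O(\alpha^3)$. By the law of large numbers, under prior $\pm$,
$$\frac{KL(p\|q)}{\alpha^2}\to\frac{\int u\,d\nu_\pm}{2\int u\,d|\nu|}\quad\text{in probability}.$$
The two limits differ.

**Indistinguishability.** Observe independent Poisson counts with means $4m\tilde p_Q$ and $4m\tilde q_Q$. With probability tending to one both totals exceed $m$, and the original samples can then be simulated from the counts.

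Put $y=4mk^{-d}\le4m^{-\epsilon}$. The counts in one cube equal $(i,j)$ with probability
$$e^{-yu(2+\alpha z)}\frac{(yu)^{i+j}(1+\alpha z)^i}{i!\,j!}.$$
The coefficient of $y^l$ in this expression is $u^lP(z)$, for a polynomial $P$ of degree at most $l$. Its means under the two priors differ by
$$\Big(\frac{P(1)+P(-1)}2-P(0)\Big)\int u^l\,d\nu.$$
The first factor vanishes for $l\le1$, and the second vanishes for $2\le l\le k_0$. Summed over $(i,j)$, the absolute values of the coefficients of $y^l$ are at most $12^l/l!$. So the total variation distance between the two mixtures, over all cubes, is at most
$$Ck^dy^{k_0+1}\le C_\epsilon\, m^{1-k_0\epsilon}\to0.$$

An estimator with error $o(\alpha^2)$ would distinguish the two priors. Hence $\mathcal R_L(m)\ge c_\epsilon\alpha^2$ for large $m$. Since $L/\log k\to\lambda/(1+\epsilon)$, Theorem 2(ii) gives
$$\mathcal R_L(m)\ge m^{-2(1+\epsilon)\,s(\lambda/(1+\epsilon))/d-o(1)}.$$
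Letting $\epsilon\downarrow0$ completes the proof. $\square$
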